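# Momentum Without a Lyapunov Function: A Short Convergence Proof for Verified Pipeline Parallel Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In pipeline parallel training over untrusted workers, small corruptions can pass verification and bias the optimizer. The main theorem of SENTINEL (Dolatabadi et al., 2026) bounds their effect on momentum SGD through a Lyapunov calculation with four free parameters. We replace that calculation with one parameter-free inequality for the whole training trajectory. The original convergence bound follows with no loss in its constants, once a sign error in its statement is corrected. The same inequality gives, in two lines, a bound that covers every momentum parameter and whose noise term vanishes with the learning rate.

## 1 Introduction

Decentralized training spreads a large model over machines that its owner does not control. Under pipeline parallelism, these machines exchange activations and activation gradients, and any of them may alter what it sends. SENTINEL (Dolatabadi et al., 2026) compares each message with an exponential moving average (EMA) and flags deviations above a threshold $\tau$.

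The main theorem of that paper is its Theorem 3.1, stated formally as Theorem E.6. It says that momentum SGD reaches a neighborhood of stationarity whose size is controlled by $\tau$. Most of the work lies in the optimization step. There the authors expand a Lyapunov function, estimate four terms separately using three Young parameters, and collect the coefficients. We know of no other proof of the theorem.

Our contributions are the following:

- We reduce the optimization step to one inequality (Lemma B.1). Its proof consists of a telescoping sum and an application of convexity, with no Lyapunov function and nothing to tune.
- We deduce the SENTINEL bound over its entire parameter range. The original free parameters enter only in a final scalar comparison.
- We also obtain a bound for every momentum $\beta\in[0,1)$. The original hypotheses force $\beta<1/\sqrt2$, and the original bound never falls below $\beta^2\sigma^2$, where $\sigma^2$ is the noise variance.

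Read literally, Theorem E.6 is false in three places, so we prove the statement that its original argument supports. We correct one sign, read the evasion bound as a sufficient condition, and retain a linearization hypothesis from the original Lemma E.4. Appendix A gives a counterexample to each literal reading.

## 2 Problem Statement

This section fixes the model of the attack and of the optimizer. We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product.

### 2.1 Threat Model

Stage $s$ of a $p$-stage network computes $h^{(s)}=f_s(h^{(s-1)};\theta^{(s)})$ on $d$ replicas, whose parameter gradients are averaged honestly. A fraction $\gamma_s<1/2$ of the replicas is malicious. Such a replica sends $\hat h=h+\delta$ in place of $h$, where $|\delta|\le\varepsilon$. Honest replicas send $\hat h=h$.

**Detector.** For some $\beta_h\in[0,1)$, the verifier keeps the EMA
$$
\hat m_t=\beta_h\hat m_{t-1}+(1-\beta_h)\frac1d\sum_{r=1}^d\hat h_t^{(s,r)}.
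$$
Let $m_t$ be the EMA of the unperturbed activations, with $m_0=\hat m_0$. The score $\Omega$ is $L_\Omega$-Lipschitz in each argument. As in the original analysis, the honest baseline is discounted, and an alarm is raised when
$$
\Gamma_t=\bigl|\Omega(\hat h_t,\hat m_{t-1})-\Omega(h_t,m_{t-1})\bigr|
$$
exceeds $\tau$.

**Gradient response.** The Jacobians $\partial_\theta f_s$ and $\partial_h f_s$ have operator norms at most $L_\theta^{(s)}$ and $L_f^{(s)}$. Put $G_s=L_\theta^{(s)}\prod_{j>s}L_f^{(j)}$. The linearization assumed by Dolatabadi et al. is that a perturbation $\delta$ changes its replica's stage-$s$ parameter gradient by
$$
(\partial_\theta f_s)^{\top}\Bigl(\prod_{j>s}\partial_h f_j\Bigr)\delta. \tag{R}
$$

### 2.2 Training Model

The loss $\mathcal L$ has an $L$-Lipschitz gradient and is bounded below by $\mathcal L^*$. Fix $\eta>0$, $\beta\in[0,1)$ and $\theta_0$. Write
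$$
a=1-\beta,\qquad \Delta=\mathcal L(\theta_0)-\mathcal L^*.
$$
Starting from $v_0=0$, momentum SGD runs
$$
v_{t+1}=\beta v_t+ag_t,\qquad \theta_{t+1}=\theta_t-\eta v_{t+1},\qquad g_t=\nabla\mathcal L(\theta_t)+b_t+\xi_t .
$$
Let $\mathcal F_t$ denote the past at step $t$. The perturbation $b_t$ is $\mathcal F_t$-measurable (for example, deterministic) and satisfies $|b_t|\le\zeta$. The noise satisfies $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E|\xi_t|^2\le\sigma^2$.

## 3 Trajectory-based Analysis of Momentum

### 3.1 Proposed Method

At a single step, the momentum buffer can be much larger than the current gradient. A step-by-step proof therefore needs a potential to account for it. Over the whole run this difficulty disappears, because an EMA started at zero cannot increase the mean square of its input.

We therefore treat the run as one vector in an inner product space. After a standard shift, the iterates take plain SGD steps. The error caused by the shift is proportional to the buffer, and one use of Cauchy–Schwarz controls it over the entire run.

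### 3.2 Theoretical Analysis

To state the original bound, take $c,\varepsilon_1,\varepsilon_2,\varepsilon_3>0$ and abbreviate
$$
A=\frac{\eta^2L}{2}+c,\qquad K=\beta(\eta+2aA).
$$
Define
$$
\begin{aligned}
D&=a^2A, & \alpha&=\eta a(1-\varepsilon_2)-\frac{K}{4\varepsilon_1}-2D,\\
C_2&=\frac{\eta a}{4\varepsilon_2}+2D,\qquad & C_1&=K\varepsilon_1+A\beta(\beta+2a\varepsilon_3)-c .
\end{aligned}
$$
Here $\alpha$, $C_1$ and $D$ are exactly the constants of Dolatabadi et al. Their $C_2$, with its sign corrected, equals ours plus $aA\beta/(2\varepsilon_3)$. Our bound therefore implies theirs.

> **Theorem 3.1 (Convergence with malicious workers).** In the setting of Section 2, let
> $$\varepsilon_\tau=\frac{\tau}{L_\Omega(1+\gamma_s)},\qquad \zeta_\tau=\gamma_sG_s\varepsilon_\tau .$$
>
> **(i) Evasion.** If $\varepsilon\le\varepsilon_\tau$, then $\Gamma_t\le\tau$ at every step.
>
> **(ii) Gradient perturbation.** Under (R), such an attack changes the averaged stage-$s$ parameter gradient by at most $\zeta_\tau$.
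>
> **(iii) Convergence.** Whenever $\alpha>0$ and $C_1<0$,
> $$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla\mathcal L(\theta_t)|^2\le\frac{\Delta}{\alpha T}+\frac{C_2\zeta^2+D\sigma^2}{\alpha}.$$
>
> **(iv) Convergence for every momentum.** Whenever $\eta L\le(1-\beta)/(1+\beta)$,
> $$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla\mathcal L(\theta_t)|^2\le\frac{2\Delta}{\eta T}+\zeta^2+(1+\beta)\eta L\sigma^2 .$$

Parts (i)–(iii), with the perturbation level $\zeta=\zeta_\tau$ assumed there, form the SENTINEL theorem. Part (iv) makes its informal claim precise. For $\eta$ of order $T^{-1/2}$, the bound becomes $\zeta_\tau^2+O(T^{-1/2})$, and $\zeta_\tau$ is proportional to $\tau$. The full proof is in Appendix B.

## 4 Related Work

Our proof draws on two lines of research and is adjacent to a third.

**Momentum SGD** is commonly analyzed through the shifted sequence of Ghadimi et al. (2015), which we also use. Yan et al. (2018) and Yu et al. (2019) telescope the loss along this sequence for unbiased non-convex problems, and Wang and Yurtsever (2026) extend the approach to a wider family of methods. The closest result to part (iv) is Theorem 1 of Liu et al. (2020), who also observe that the buffer carries only a $(1-\beta)$ fraction of the noise variance. They treat unbiased gradients and get a somewhat smaller noise constant under a stricter step size condition. Their proof uses a Lyapunov function with an infinite sequence of weights, and that of Defazio (2020) uses one with three terms. Our contribution is the short combination of these ideas in Lemma B.1 and the deduction of the SENTINEL bound from it.

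**Biased Gradients** were treated for plain SGD by Ajalloeian and Stich (2020). We follow their handling of the bias in part (iv), which at $\beta=0$ is their bound for bounded bias and variance. Beikmohammadi et al. (2024) allow momentum, using a Lyapunov function that tracks the error of the buffer. Their residual term merges bias and noise and does not shrink with the learning rate.

**Perturbed Forward and Backward Passes** are studied by Kong et al. (2026), who analyze how such errors propagate through the layers under SGD. We do not use their estimates.

## 5 Conclusion

The convergence guarantee of SENTINEL follows from a single inequality for the training trajectory. This route shortens the proof, covers every momentum parameter, and removes the noise floor.

**Limitations:** Like the original argument, Theorem 3.1 concerns perturbations of bounded norm and uses (R). A guarantee against every attack that passes the detector needs further hypotheses, such as those in Q2 below. We do not reprove the one-step Lyapunov inequality in the original Theorem E.5, since it is the intermediate step that our proof avoids.

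# Appendix

Appendix A answers questions about the scope of the theorem. Appendix B contains its complete proof and does not depend on Appendix A.

## A Frequently Asked Questions

**Q0: Why can the original statement not be taken literally?**

*The sign in $C_2$.* The printed constant contains $-aA\beta/(2\varepsilon_3)$, although the calculation leading to it produces a plus sign. Take $\eta=1$ and $L=c=\varepsilon_1=\varepsilon_2=\varepsilon_3=0.1$. At $\beta=0$ we have $\alpha=0.6$ and $C_1=-0.1$, so both conditions also hold for some small $\beta>0$. Fix that $\beta$ and let $\varepsilon_3\to0$. The conditions persist, while the printed upper bound on a nonnegative quantity tends to $-\infty$ for any $\zeta>0$.

*The direction of the evasion bound.* The original presents $\varepsilon\le\varepsilon_\tau$ as necessary for evasion, but its argument shows sufficiency. Necessity fails. Take $\Omega(x,m)=|x-m|$ and an honest activation with $|h-m|=\tau$. An attacker whose first corrupted message is $2m-h$ receives exactly the honest score. Its perturbation has norm $2\tau>\varepsilon_\tau$.

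*The hypothesis (R).* Take the scalar stage $f_s(h;\theta)=h+\theta$, identity maps at later stages, and the loss $\Lambda y^2/2$ of the output $y$, with $\Lambda>1$. Then $G_s=1$. If every malicious replica adds $\varepsilon_\tau$, the averaged gradient changes by $\gamma_s\Lambda\varepsilon_\tau>\zeta_\tau$. The Jacobian bounds alone therefore do not give part (ii).

**Q1: What does part (iv) add to the original bound?**

In the notation of Appendix B.4, the conditions $\alpha>0$ and $C_1<0$ give $2\beta^2\le xy<1$. They therefore exclude common values such as $\beta=0.9$. Wang et al. (2021) noted, in another setting, that Lyapunov functions of the type used in the original proof restrict the momentum.

For $\beta>0$, the same conditions give $A\ge c>K\varepsilon_1\ge\beta^2\eta/(4ax)$ and $\alpha\le\eta a(1-x)$. Hence
$$
\frac D\alpha\ge\frac{\beta^2}{4x(1-x)}\ge\beta^2 ,
$$
so the bound in (iii) is at least $\beta^2\sigma^2$ at every learning rate. Part (iv) has neither restriction.

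**Q2: Can one cover every attack that passes the test, without (R)?**

Yes, under the following three assumptions.

1. The score satisfies $\Omega(x,m)\ge\ell|x-m|$ for some $\ell>0$. SENTINEL's mean absolute difference has this property.
2. Every delivered activation and activation gradient satisfies $\Omega(\cdot,m)\le\tau$. So does its clean counterpart, against the same $m$. Here "clean" means computed by an all-honest pass with the same parameters and mini-batch.
3. Each stage-$s$ parameter gradient is computed correctly from the at most two messages that its replica receives. It is $\Lambda_s$-Lipschitz in each message, over the messages that pass the test.

A delivered message and its clean counterpart both lie within $\tau/\ell$ of $m$, so they differ by at most $2\tau/\ell$. The error $e_t$ in the full averaged gradient thus satisfies
$$
|e_t|\le\zeta:=\frac{4\tau}{\ell}\Bigl(\sum_s\Lambda_s^2\Bigr)^{1/2}.
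$$
Since $e_t$ may depend on the current mini-batch, put $b_t=\mathbb E[e_t\mid\mathcal F_t]$ and add $e_t-b_t$ to the noise. Parts (iii) and (iv) then hold with this $\zeta$, and with $\sigma+\zeta$ in place of $\sigma$.

## B Proofs of the Guarantees

### B.1 Detection Bound

*Proof of (i).* At each step, the mean perturbation over the replicas has norm at most $\gamma_s\varepsilon$. The difference $\hat m_t-m_t$ is a convex combination of these means and zero, so it obeys the same bound. Hence $\Gamma_t\le L_\Omega(\varepsilon+\gamma_s\varepsilon)\le\tau$. ∎

### B.2 Gradient Perturbation Bound

*Proof of (ii).* By (R) and submultiplicativity, a malicious replica's gradient changes by at most $G_s\varepsilon$. These replicas have total weight $\gamma_s$ in the average, which therefore changes by at most $\gamma_sG_s\varepsilon\le\zeta_\tau$. ∎

### B.3 Convergence from One Trajectory Inequality

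For random sequences indexed by $0\le t<T$, define
$$
\langle X,Y\rangle=\frac1T\sum_{t=0}^{T-1}\mathbb E[X_t\cdot Y_t],\qquad \|X\|^2=\langle X,X\rangle .
$$
Put $q_t=\nabla\mathcal L(\theta_t)$ and $u=q+b$, so that $g=u+\xi$. The quantity to be bounded is $\|q\|^2$, and we know that $\|b\|\le\zeta$ and $\|\xi\|\le\sigma$.

Since $\nabla\mathcal L$ grows at most linearly, all sequences below are square integrable. The noise $\xi$ is orthogonal to every such sequence whose $t$-th term is $\mathcal F_t$-measurable.

> **Lemma B.1 (Trajectory inequality).** Let $\kappa=(1+\beta)\eta L/2$. For all $\eta>0$ and $\beta\in[0,1)$,
> $$\langle q,u\rangle\le\frac{\Delta}{\eta T}+\frac{\kappa}{a}\|u\|^2+\kappa\sigma^2. \tag{1}$$

*Proof.* Since $v_0=0$, the sequence $(v_t)$ has norm at most that of $(v_{t+1})$. Orthogonality and convexity give
$$
\|v\|^2\le\|\beta v+au+a\xi\|^2\le\beta\|v\|^2+a\|u\|^2+a^2\sigma^2 ,
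$$
so $\|v\|^2\le\|u\|^2+a\sigma^2$.

Let $z_t=\theta_t-(\eta\beta/a)v_t$. Then $z_0=\theta_0$ and $z_{t+1}=\theta_t-(\eta/a)v_{t+1}=z_t-\eta g_t$. By smoothness,
$$
\mathcal L(z_{t+1})\le\mathcal L(z_t)-\eta\,\nabla\mathcal L(z_t)\cdot g_t+\frac{\eta^2L}{2}|g_t|^2 .
$$
Summing over $t$ and taking expectations yields
$$
\langle\nabla\mathcal L(z),u\rangle\le\frac{\Delta}{\eta T}+\frac{\eta L}{2}\bigl(\|u\|^2+\sigma^2\bigr).
$$
The Lipschitz bound on $\nabla\mathcal L$, Cauchy–Schwarz and $2\|v\|\|u\|\le\|v\|^2+\|u\|^2$ give
$$
\langle q-\nabla\mathcal L(z),u\rangle\le\frac{\eta L\beta}{a}\|v\|\|u\|\le\frac{\eta L\beta}{2a}\bigl(2\|u\|^2+a\sigma^2\bigr).
$$
Add the last two inequalities and use $a+2\beta=1+\beta$. ∎

*Proof of (iv).* The step size condition says that $2\kappa\le a$. By (1),
$$
\|q\|^2-\|b\|^2=2\langle q,u\rangle-\|u\|^2\le\frac{2\Delta}{\eta T}+2\kappa\sigma^2 . \qquad ∎
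$$

### B.4 Recovering the Original Constants

The original bound comes from multiplying (1) by a suitable number $w$.

*Proof of (iii).* Put
$$
x=\frac{K}{4\varepsilon_1\eta a},\qquad y=\frac cA\in(0,1],\qquad w=\eta a(1-x).
$$
Then $\alpha=w-2D-\eta a\varepsilon_2$. The condition $\alpha>0$ gives $0<2D<w\le\eta a$, and in particular $0\le x<1$. The condition $C_1<0$ gives $c>K\varepsilon_1$, so
$$
xy\ge\frac{\beta^2(\eta+2aA)^2}{4\eta aA}\ge2\beta^2,
\qquad\text{and hence}\qquad
(1-x)(1-y)\le(1-\sqrt{xy})^2\le a^2 .
$$
Since $\eta^2L/2=A(1-y)$, it follows that
$$
w\kappa=(1+\beta)\,aA\,(1-x)(1-y)\le(1+\beta)\,aD .
$$
Thus $w\kappa\le D$ and $w\kappa/a\le2D$. Multiplying (1) by $w\le\eta$ gives
$$
w\langle q,u\rangle-2D\|u\|^2\le\frac\Delta T+D\sigma^2 .
$$
With $u=q+b$, the left side equals
$$
(w-2D)\|q\|^2+(w-4D)\langle q,b\rangle-2D\|b\|^2 .
$$
Here $|w-4D|\le w\le\eta a$ and $|\langle q,b\rangle|\le\varepsilon_2\|q\|^2+\zeta^2/(4\varepsilon_2)$. The left side is therefore at least $\alpha\|q\|^2-C_2\zeta^2$. Rearranging and dividing by $\alpha$ proves (iii). ∎
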